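# FEJÉR MONOTONICITY AT LOCAL MINIMIZERS OF TAME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex minimization algorithms tolerate errors because they nearly decrease the squared distance to a minimizer. We prove that at every local minimizer of a lower semicontinuous semialgebraic, or more generally tame, function there is a $\mathcal C^1$ function that plays the same role. As a consequence, a bounded Proximal Point sequence with summable errors converges as soon as one cluster point is a local minimizer. So do bounded Gradient Projection and Newton-like sequences, provided the smooth data are analytic and the quadratic model strictly dominates the smooth term. Under prox-regular partial smoothness and nondegeneracy, these methods then identify the active manifold. For locally Lipschitz tame objectives, the same convergence statement holds almost surely for Stochastic Subgradient Projection with noise of locally bounded variance and steps satisfying $\sum s_k^2\log(e+1/s_k)<\infty$. A polynomial in three variables shows that summable errors can destroy convergence when the cluster points are not minimizers.

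*Key words:* Nonconvex Optimization, Active Manifold, Fejér Monotone, Lyapunov Function, Summable Errors, Subanalytic

## 1. Introduction

Consider a convex function $f$ with a minimizer $\bar x$. The function $U(x)=\frac12|x-\bar x|^2$ satisfies

$$\langle\nabla U(x),v\rangle\ \ge\ f(x)-f(\bar x)\qquad\text{for all }v\in\partial f(x).\tag{1}$$

A short step along $-v$ therefore decreases $U$, up to a second-order term, while an error $e$ increases $U$ by at most a multiple of $|e|$. This property, Fejér monotonicity, explains why the proximal point method converges under summable errors [2] and why subgradient methods converge with square summable steps [3]. It fails for the simplest nonconvex functions. For $f(x,y)=(y-x^2)^2$ and $\bar x=0$, the left side of (1) is negative whenever $x^2<y<2x^2$.

Hare and Lewis [1] showed that convexity is not needed for the finite identification of active manifolds by gradient projection, Newton-like and proximal point methods. Their theorems take the convergence of the iterates as a hypothesis. For tame problems, convergence is usually obtained from the Kurdyka–Łojasiewicz inequality [4–6], but that argument is sensitive to errors. It requires either that the objective still decrease sufficiently at each step [6,7], or that the errors decay at a prescribed rate [8]. It also concludes that the iterates have finite length, and under summable errors this can be false even at a global minimizer of a polynomial (Example 5.2).

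In this work we recover (1) by changing $U$. For every lower semicontinuous tame function $f$, and every point $\bar x$ of its domain, we construct a $\mathcal C^1$ function $U$ near $\bar x$ such that

$$U(x)=\tfrac12r^2\log\tfrac1r+O(r^2),\qquad \langle\nabla U(x),v\rangle=F\log\tfrac1{|F|}+O(|F|).$$

Here $r=|x-\bar x|$, $F=f(x)-f(\bar x)$, and $v$ is any Clarke subgradient of $f$ at $x$. The gradient of $U$ is Lipschitz up to a logarithmic factor. If $\bar x$ is a local minimizer, isolated or not, then (1) holds whenever $r$ and $F$ are small. Inequalities like (1) are often imposed as a generalized convexity assumption, with $U$ the squared distance [9]. Our result says that, with a suitable $U$, tame problems need no such assumption.

Section 4 applies the result to the three families of algorithms in [1]. In each case the hypothesis that the iterates converge is replaced by the hypothesis that one cluster point is a local minimizer, and summable errors are allowed. Section 5 shows that minimality cannot be dropped.

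The construction makes $\nabla U$ tangent to every manifold in a stratification of the problem. It borrows from the theory of Lipschitz stratifications [10,11], where stratified vector fields are extended from small strata to larger ones, and where Parusiński introduced the preparation theorem that we use. The new features are that our field is a gradient, and that its action on $f$ has a prescribed leading term, and hence a sign. The question is different from that of recent non-oscillation theorems [12], which concern exact trajectories, and from that of [13], which concerns errors that do not vanish.

### 1.1. *Notation*

We follow [14] for the subdifferential $\partial f$, the normal cone $N_S$, the projection $P_S$ and the indicator function $\delta_S$. The Clarke subdifferential, which contains $\partial f$, is written $\partial^\circ f$. Prox-regularity and partial smoothness are as in [1].

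*Definable* means globally subanalytic, and we use the standard properties of definable sets freely [15]. A set or function is *tame* if its restriction to every closed ball is definable. Semialgebraic functions and real analytic functions are tame, as are their finite sums and maxima.

We write $A\lesssim B$ or $A=O(B)$ when $|A|\le CB$ for a constant $C$ independent of the points under discussion. For a scalar or vector $u$, and for $t\ge0$, set

$$\ell(u):=u\log|u|,\qquad \omega(t):=t\log(e+1/t),$$

with $\ell(0)=0$ and $\omega(0)=0$. The function $\omega$ increases and $\omega(t)/t$ decreases. A map $X$ is *log-Lipschitz* if $|X(x)-X(y)|\lesssim\omega(|x-y|)$ on each bounded set. The map $\ell$ is an example. Since $|u_i|\log(|u|/|u_i|)\le|u|$, we have

$$\xi_i=\ell(u_i)+O(|u_i|)\ \text{ for all }i\quad\Longrightarrow\quad \xi=\ell(u)+O(|u|).\tag{2}$$

## 2. Building Blocks

**Definition 2.1 (Logarithmic Vectors)** *A* system *$\mathcal S$ on $\mathbf R^n$ is a finite partition of $\mathbf R^n$ into definable $\mathcal C^1$ submanifolds, called* pieces*, together with a finite family of definable functions $\mathbf R^n\to\mathbf R$, each $\mathcal C^1$ on every piece. For $C\ge0$, let $L^{\mathcal S}_C(x)$ be the set of vectors $\xi$ tangent at $x$ to the piece containing $x$ such that*

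$$|Dg(x)\xi-\ell(g(x))|\le C|g(x)|\quad\text{for every function }g\text{ of }\mathcal S.$$

*Here $Dg$ is the differential along the piece.*

The set $L_C^{\mathcal S}(x)$ is closed and convex. It grows with $C$, and it shrinks when we refine the system by subdividing pieces or adding functions. Any finite collection of definable sets and functions can be included in a system, the sets being unions of pieces. We write $L^{\mathcal S}(x)$ when $C$ is a sufficiently large constant independent of the points under discussion.

**Example 2.1 (Monomials)** The vector $\xi=(\ell(x_1),\dots,\ell(x_n))$ satisfies $Dg(x)\xi=\ell(g(x))$ for every monomial $g=x_1^{a_1}\cdots x_n^{a_n}$. It is also the gradient of $\sum_i x_i^2(\frac12\log|x_i|-\frac14)$. Our aim is to obtain both properties, up to the error allowed in Definition 2.1, for arbitrary definable functions. □

We rely on the following form of the preparation theorem ([11,16]; see also [17]).

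**Preparation Theorem** *Given finitely many definable sets and functions on $\mathbf R^a\times\mathbf R$, there is a finite partition into definable cells, compatible with the sets, with the following property. Each cell is either the graph of a definable function over a base $A\subseteq\mathbf R^a$, or a band $\{(q,y):q\in A,\ \alpha(q)<y<\beta(q)\}$, where $\alpha$ and $\beta$ are definable or infinite. For each band there is a definable function $\theta$ on $A$, whose graph misses the band, such that on the band each given function has the form*

$$g(q,y)=a(q)\,|y-\theta(q)|^{\nu}\,G(\psi(q,y)).\tag{3}$$

*Here $a$ is definable and $\nu$ is rational. The map $\psi$ is bounded, with components $c_j(q)|y-\theta(q)|^{\nu_j}$ for definable $c_j$ and rational $\nu_j$. The function $G$ is analytic and nonzero on a neighbourhood of the closure of the image of $\psi$.*

We draw two consequences.

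**Lemma 1 (Lifting)** *For every system $\mathcal S$ on $\mathbf R^a\times\mathbf R^b$ there is a system $\mathcal T$ on $\mathb R^a$ with the following property. For each $C$ there is a $C'$ such that, for all $(q,p)$ and all $\eta\in L_C^{\mathcal T}(q)$, some $\xi$ satisfies $(\eta,\xi)\in L^{\mathcal S}_{C'}(q,p)$. In particular, taking $a=0$, the sets $L^{\mathcal S}(p)$ are nonempty.*

**Proof:** By induction we may take $b=1$. Prepare the pieces and functions of $\mathcal S$. Let $\mathcal T$ include the bases of the cells and the functions $\alpha,\beta$ (when finite), $\theta$, $a$, $c_j$, extended by zero. For each graph cell $y=\theta(q)$, include $\theta$ and the functions $g(q,\theta(q))$.

Choose a $\mathcal C^1$ curve $q(t)$ in the piece of $q$, with $q(0)=q$ and $q'(0)=\eta$. If $(q,y)$ lies in a graph cell, the velocity of $(q(t),\theta(q(t)))$ is the required lift. If it lies in a band, put $z=y-\theta(q)$ and

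$$y(t)=\theta(q(t))+z\,e^{t\log|z|}.$$

For small $t$ the curve $(q(t),y(t))$ stays in the band, so its velocity is tangent to the piece of $\mathcal S$ containing $(q,y)$.

Consider an expression $\mu=c(q)|y-\theta(q)|^\nu$, where $c$ is a function of $\mathcal T$. Its derivative along the curve at $t=0$ differs from $\ell(\mu)$ by at most $C|\mu|$. Since $\psi$ is bounded, its derivative is therefore $O(1+C)$. Hence $\log|G(\psi)|$ is bounded and has derivative $O(1+C)$. By (3), the derivative of $g$ is $\ell(g)+O((1+C)|g|)$. □

**Lemma 2** *Given finitely many definable functions $g$ on a bounded open definable set $\Omega_0\subset\mathbf R^m$, there is an open definable set $\Omega\subseteq\Omega_0$, with $\dim(\Omega_0\setminus\Omega)<m$, on which they are $\mathcal C^1$ and*

$$|\nabla g(x)|\lesssim |g(x)|\,/\operatorname{dist}(x,\mathbf R^m\setminus\Omega).$$

**Proof:** Differentiating (3) gives $|\partial g/\partial y|\lesssim|g|/|y-\theta(q)|$, and $|y-\theta(q)|$ is at least the distance to the graph of $\theta$. Apply this with each coordinate in the role of $y$. Then remove from $\Omega_0$ the closures of all these graphs, the boundaries of the cells, and the points near which some $g$ is not $\mathcal C^1$. □

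The estimate in Lemma 2 remains valid if $\Omega$ is made smaller.

Finally, call a set an *$m$-sheet* if, after permuting coordinates, it is the graph of a definable analytic map with bounded derivative over an open subset of $\mathbf R^m$. A $0$-sheet is a point. Every definable set $\Sigma$ of dimension $m$ is the disjoint union of finitely many $m$-sheets, each open in $\Sigma$, and a set of smaller dimension (compare [18]). To see this, partition the $m$-dimensional smooth part of $\Sigma$ according to the largest Plücker coordinate of the tangent space. Decompose each part into analytic cells in the corresponding coordinates, and discard a set of smaller dimension.

## 3. Fejér Functions

Lemma 1 provides a logarithmic vector at each point. Our main theorem says that these vectors can be chosen to form a gradient.

**Theorem 3 (Logarithmic Gradient Fields)** *Let $\mathcal S$ be a system on $\mathbf R^n$ and let $\Sigma$ be a nonempty compact definable set. Then there are a constant $C$ and a $\mathcal C^1$ function $V:\mathbf R^n\to\mathbf R$, with log-Lipschitz gradient, such that*

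$$\operatorname{dist}\big(\nabla V(x),L_C^{\mathcal S}(x)\big)\le C\operatorname{dist}(x,\Sigma)\quad\text{for all }x.\tag{4}$$

*In particular, $\nabla V(x)\in L_C^{\mathcal S}(x)$ for all $x\in\Sigma$.*

**Proof:** We treat all systems at once, by lexicographic induction on $m=\dim\Sigma$ and the number of $m$-sheets in a decomposition of $\Sigma$ as above.

Suppose $\Sigma=\{a\}$. Add the coordinates of $x-a$ to $\mathcal S$. By Lemma 1 and (2), some $\xi\in L^{\mathcal S}(x)$ equals $\ell(x-a)+O(|x-a|)$. The function $V(x)=\frac12|x-a|^2\log|x-a|$ has gradient $\ell(x-a)+\frac12(x-a)$, so it satisfies (4).

Now suppose $\Sigma$ is not a point. Fix one of its sheets, the graph of $\varphi:\Omega_0\to\mathbf R^{n-m}$.

*Step 1: an auxiliary system.* On pairs $(p,x)\in\mathbf R^n\times\mathbf R^n$, take a system that includes the pieces and functions of $\mathcal S$ in the variable $x$, and the coordinates of $x-p$. Lemma 1 and (2) give a system $\mathcal T$ on $\mathbf R^n$ such that, for all $p$ and $x$,

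$$\eta\in L^{\mathcal T}(p)\quad\Longrightarrow\quad\operatorname{dist}\big(\eta+\ell(x-p),\,L^{\mathcal S}(x)\big)\lesssim|x-p|.\tag{5}$$

The constants on the right depend on the constant on the left.

*Step 2: trimming the sheet.* Apply Lemma 2 to the functions $g(\cdot,\varphi(\cdot))$, for $g$ in $\mathcal T$, and to the partial derivatives of $\varphi$ of orders one to three. Remove a further closed set of dimension less than $m$, so that the graph over each component of $\Omega$ lies in a single piece of $\mathcal T$. (For $m=0$ nothing is removed.) Let $W$ be the graph of $\varphi$ over $\Omega$, and put

$$\Sigma'=\Sigma\setminus W,\qquad\rho(x)=\operatorname{dist}(x,\Sigma').$$

The set $\Sigma'$ is compact and nonempty, and it contains $\overline W\setminus W$. It has either fewer $m$-sheets than $\Sigma$ or smaller dimension.

Let $m\ge1$ and $p=(y,\varphi(y))\in W$, and put $\delta=\operatorname{dist}(y,\mathbf R^m\setminus\Omega)$. The graph over a shortest segment from $y$ to the boundary of $\Omega$ has length $O(\delta)$ and ends in $\Sigma'$. Hence $\rho(p)\lesssim\delta$. Lemma 2 now gives

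$$|Dg(p)\tau|\lesssim|g(p)|\,|\tau|/\rho(p)\qquad(g\text{ in }\mathcal T,\ \tau\in T_pW).\tag{6}$$

It also gives $|D^j\varphi|\lesssim\rho(p)^{1-j}$, for $1\le j\le4$, on the ball of radius $\delta/2$ about $y$.

Thus, after rescaling by $1/\rho(p)$, the part of $W$ within a fixed distance of $p$ is a single graph with uniformly bounded derivatives. Consequently, for a small constant $c\in(0,\frac12)$, the nearest point projection $\pi$ onto $W$ is single-valued and smooth on the bounded open definable set

$$\mathcal N=\{x:\operatorname{dist}(x,W)<c\rho(x)\},$$

and there it satisfies

$$|D\pi|\lesssim1,\qquad|D^2\pi|\lesssim1/\rho.\tag{7}$$

For $m=0$, both (6) and (7) are trivial.

For $x\in\mathcal N$ write $p=\pi(x)$ and $u=x-p$. The segment $[p,x]$ lies in $\mathcal N$, and on it $\rho$ is comparable to $\rho(x)$. Since $u=\nabla\frac12\operatorname{dist}^2(x,W)$, the matrix $D\pi(x)$ is symmetric. Its range lies in $T_pW$, and $P(p):=D\pi(p)$ is the orthogonal projector onto $T_pW$. We write $D^2\pi(x)[\xi]$ for the derivative of $D\pi$ in the direction $\xi$. Decreasing $c$, we arrange that $|u|\,|D^2\pi(p)|\le\frac12$ on $\mathcal N$.

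*Step 3: the induction hypothesis.* Let $\mathcal S'$ refine both $\mathcal S$ and $\mathcal T$. Let it also include the sets $W$ and $\mathcal N$, the coordinates of $u$, and the entries of $D\pi$, these functions being extended by zero off $\mathcal N$. Let $V$ be the function provided for $\mathcal S'$ and $\Sigma'$, and put $X=\nabla V$. At every point $x$,

$$X(x)=\xi+O(\rho(x))\quad\text{for some }\xi\in L^{\mathcal S'}(x).\tag{8}$$

Let $x\in\mathcal N$. By (2), $\xi-D\pi(x)\xi=\ell(u)+O(|u|)$. Taking the inner product with the normal vector $u$ gives

$$\langle X(x),u\rangle=|u|^2\log|u|+O(\rho|u|).\tag{9}$$

The entries of $D\pi$ are bounded functions of $\mathcal S'$, so $D^2\pi(x)[\xi]=O(1)$. By (7) and (8),

$$D^2\pi(x)[X(x)]=O(1).\tag{10}$$

At a point $p\in W$, the vector $\xi$ in (8) is tangent to $W$. Hence $\zeta:=P(p)X(p)$ differs from both $\xi$ and $X(p)$ by $O(\rho)$. By (6), (7) and (10),

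$$\zeta\in L^{\mathcal T}(p),\qquad X(p)-\zeta=O(\rho),\qquad D^2\pi(p)[\zeta]=O(1).\tag{11}$$

*Step 4: a replacement near $W$.* On $\mathcal N$ define

$$V_1(x)=V(p)+\tfrac12|u|^2\log|u|,\qquad X_1(x)=\nabla V_1(x)=D\pi(x)X(p)+\ell(u)+\tfrac12u.$$

The matrix $D\pi(x)$ annihilates normal vectors, so $D\pi(x)X(p)$ equals $\zeta':=D\pi(x)\zeta$. Differentiating the identity $P(\pi(x))(x-\pi(x))=0$ in the direction $\zeta$ yields

$$\zeta'-\zeta=D^2\pi(p)[\zeta']\,u.$$

By (11) and the choice of $c$, we get $|\zeta'-\zeta|\le O(|u|)+\frac12|\zeta'-\zeta|$. Therefore

$$X_1(x)=\zeta+\ell(u)+O(|u|).\tag{12}$$

Combining this with (5) and (11) gives

$$\operatorname{dist}(X_1(x),L^{\mathcal S}(x))\lesssim|u|.\tag{13}$$

The difference $E=V_1-V$ vanishes on $W$. By (9), its derivative along $t\mapsto p+tu$ is $O(\rho|u|)$. Hence

$$E=O(\rho^2).\tag{14}$$

*Step 5: gluing.* Choose a $\mathcal C^2$ function $\chi:\mathbf R^n\setminus\Sigma'\to[0,1]$ such that

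- $\chi=1$ where $\operatorname{dist}(x,W)\le c'\rho$, for some $c'\in(0,c/2)$;
- $\chi=0$ where $\operatorname{dist}(x,W)\ge c\rho/2$;
- $|\nabla\chi|\lesssim1/\rho$ and $|\nabla^2\chi|\lesssim1/\rho^2$.

For instance, compose a fixed cutoff with $|u|^2/\tilde\rho^2$, where $\tilde\rho$ is the regularized distance to $\Sigma'$ [19, Ch. VI]. Set $\widetilde V=V+\chi E$, with $\chi E$ extended by zero off $\mathcal N$. By (14), $\chi E$ is differentiable with zero gradient on $\Sigma'$. On $\mathcal N$,

$$\nabla\widetilde V=(1-\chi)X+\chi X_1+E\,\nabla\chi.$$

If $\operatorname{dist}(x,W)<c'\rho(x)$, then $\nabla\widetilde V(x)=X_1(x)$ and $\operatorname{dist}(x,\Sigma)=|u|$, so (13) gives (4).

At every other point, $\operatorname{dist}(x,\Sigma)\ge c'\rho(x)$. By (8) and (13), both $X(x)$ and, where it is defined, $X_1(x)$ lie within $O(\rho)$ of the convex set $L^{\mathcal S}(x)$. So does their convex combination. Since $E\,\nabla\chi=O(\rho)$, inequality (4) follows again.

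*Step 6: regularity.* It remains to show that $Z=\nabla(\chi E)$ is log-Lipschitz. From (11), (12) and the log-Lipschitz property of $X$ we obtain $\nabla E=X_1-X=O(\omega(\rho))$. Hence $Z=O(\omega(\rho))$ everywhere.

Let $t=|x-y|$, and fix a small constant $c''>0$. If $t\ge c''\rho(x)$, then $\rho(x)$ and $\rho(y)$ are both $O(t)$, so $|Z(x)-Z(y)|\lesssim\omega(t)$.

Otherwise we may assume that $x$ or $y$ lies in the support of $\chi$. Then $[x,y]\subset\mathcal N$, and on this segment $\rho$ is comparable to $\rho(x)$. For $z\in[x,y]$ we have $X(\pi(x))-X(z)=O(\omega(\rho))$, so (7) and (10) give

$$D^2\pi(z)[X(\pi(x))]=O(\omega(\rho)/\rho).$$

Integrating along the segment, and using the symmetry of second derivatives, we find

$$\big|(D\pi(x)-D\pi(y))\,X(\pi(x))\big|\lesssim t\,\omega(\rho)/\rho\lesssim\omega(t).$$

The maps $X$ and $\ell$ are log-Lipschitz and $D\pi$ is bounded. The formula for $X_1$ therefore gives $|\nabla E(x)-\nabla E(y)|\lesssim\omega(t)$. Finally, $Z=\chi\nabla E+E\nabla\chi$, so (14) and the bounds on $\chi$ yield

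$$|Z(x)-Z(y)|\lesssim\omega(t)+t\,\omega(\rho)/\rho+t\lesssim\omega(t).$$

Thus $\widetilde V$ has all the required properties. □

To pass to subgradients we use two known results.

- *The projection formula* [20]. If $f$ is lower semicontinuous and definable, its domain has a finite partition into definable $\mathcal C^1$ manifolds $M$, on each of which $f$ is $\mathcal C^1$, such that $\langle v,\xi\rangle=D(f|_M)(x)\xi$ for all $x\in M$, $\xi\in T_xM$ and $v\in\partial^\circ f(x)$.
- *The Janet–Cartan theorem* [21]. If $Q(x)$ is a symmetric positive definite matrix depending analytically on $x$, then near any point there is an analytic embedding $\iota$ into some $\mathbf R^N$ with $D\iota^{T}D\iota=Q$.

**Theorem 4 (Fejér Functions)** *Let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous, tame, and finite at $\bar x$. Let $S$ be a closed tame set, and let $Q(x)$ be a symmetric positive definite matrix depending analytically on $x$ near $\bar x$. Then near $\bar x$ there is a $\mathcal C^1$ function $U$, with log-Lipschitz gradient, having the following properties. Writing $Y=Q^{-1}\nabla U$, $r=|x-\bar x|$ and $F=f(x)-f(\bar x)$,*

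(i) *$U(x)=\frac12\langle Q(\bar x)(x-\bar x),x-\bar x\rangle\log(1/r)+O(r^2)$;*

(ii) *$\langle Y(x),v\rangle=F\log(1/|F|)+O(|F|)$ for all $v\in\partial^\circ f(x)$;*

(iii) *$\langle Y(x),\nu\rangle=0$ for all $\nu\in N_S(x)$.*

*In particular, there is an $F_0>0$ such that, near $\bar x$,*

$$U(x)\ge|x-\bar x|^2,\quad\text{and}\quad\langle Y(x),v\rangle\ge F\ \text{ whenever }0\le F\le F_0,\ v\in\partial^\circ f(x).\tag{15}$$

**Proof:** Let $B$ be a small closed ball about $\bar x$ inside the domain of $\iota$. Choose a system $\mathcal S$ that includes the manifolds of the projection formula for $f+\delta_B$ and for $\delta_{S\cap B}$. Let it also include the coordinates of $x-\bar x$ and the function $F$, extended by zero off $B\cap\operatorname{dom}f$.

Transport the part of $\mathcal S$ in the interior of $B$ by $\iota$, and include it in a system on $\mathbf R^N$. Let $V$ be given by Theorem 3 with $\Sigma=\iota(B)$. For $x$ interior to $B$, we then have $\nabla V(\iota(x))=D\iota(x)\xi(x)$ with $\xi(x)\in L^{\mathcal S}(x)$.

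Put $U=V(\iota(\bar x))-V\circ\iota$. Then $\nabla U=-Q\xi$, so $Y=-\xi$. The projection formula gives (ii) and (iii). By (2), $Y(x)=(x-\bar x)\log(1/r)+O(r)$. Integrating $\nabla U=QY$ along the segment from $\bar x$ to $x$ gives (i). □

The simplest application is in continuous time. Suppose $f$ is locally Lipschitz and tame, and a locally absolutely continuous curve satisfies $\dot x\in-\partial^\circ f(x)+e(t)$ with $e$ integrable. Near a local minimizer $\bar x$, Theorem 4 with $Q=I$ gives $\frac d{dt}U(x(t))\le C|e(t)|$. Hence if $\bar x$ is a cluster point of the curve, it is the limit.

## 4. Algorithms

### 4.1. *Subgradient Projection Methods*

Given a locally Lipschitz function $f$, a closed set $S$ and a point $x_0\in S$, consider the iteration

$$x_{k+1}\in P_S\big(x_k-s_k(w_k+\zeta_k)+e_k\big),\qquad w_k\in\partial^\circ f(x_k).\tag{16}$$

The steps $s_k>0$ are deterministic. The vectors $x_k$ and $w_k$ are adapted to a filtration $(\mathcal F_k)$. The noise $\zeta_k$ is $\mathcal F_{k+1}$-measurable, with $\mathbf E[\zeta_k\mid\mathcal F_k]=0$ and $\mathbf E[|\zeta_k|^2\mid\mathcal F_k]\le b(x_k)$ for a locally bounded function $b$.

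For tame $f$, Davis, Drusvyatskiy, Kakade and Lee [22] showed that, with the classical step sizes, bounded stochastic subgradient sequences have only critical cluster points. Convergence of the whole sequence has required more. For smooth objectives satisfying a Łojasiewicz inequality and steps $k^{-\beta}$, it was proved by Tadić for $\beta>3/4$ [23] and by Dereich and Kassing for $\beta>2/3$ [24]. For nonsmooth objectives without noise, Lai and Song used Lipschitz stratifications to prove it for steps of order $1/k$ [25]. These results do not require the limit to be a minimizer.

Theorem 5 does require this. In return it covers every $\beta>1/2$, and it allows nonsmoothness, noise and nonconvex constraints together.

**Theorem 5** *Let $f$ be locally Lipschitz and tame, and let $S$ be closed and tame. In (16), suppose that $\sum s_k^2\log(e+1/s_k)<\infty$ and that $\sum|e_k|<\infty$ almost surely. Then the following holds with probability one. If a cluster point $\bar x$ of $\{x_k\}$ is a local minimizer of $f$ over $S$, then*

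$$x_k\to\bar x\quad\text{and}\quad\sum_ks_k\,|f(x_k)-f(\bar x)|<\infty.$$

**Proof:** Fix a local minimizer $a$ and an integer $m\ge1$. Apply Theorem 4 at $a$ with $Q=I$. Choose $r\le1/m$ so small that, on the open ball $B(a,2r)$, property (iii) holds, $U(x)\ge|x-a|^2$, and

$$\langle\nabla U(x),w\rangle\ge f(x)-f(a)\ge0\qquad(x\in S,\ w\in\partial^\circ f(x)).$$

Let $I_k$ be the indicator of the event $x_k\in B(a,r)$, and put $t_k=s_k(1+|\zeta_k|)+|e_k|$. The series $\sum I_ks_k^2(1+|\zeta_k|)^2\log(e+1/s_k)$ has finite expectation. Hence, almost surely, $\sum I_kt_k\omega(t_k)<\infty$, and in particular $I_kt_k\to0$. The martingale $\sum I_ks_k\langle\nabla U(x_k),\zeta_k\rangle$ is bounded in $L^2$, so it also converges almost surely.

Suppose $k$ is large and $I_k=1$. Put $d_k=-s_k(w_k+\zeta_k)+e_k$ and $\nu_k=x_k+d_k-x_{k+1}$. Then $\nu_k\in N_S(x_{k+1})$, and $|\nu_k|\le|d_k|\lesssim t_k$ because $x_k\in S$. Thus $x_{k+1}\in B(a,2r)$, and (iii) gives

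$$\langle\nabla U(x_k),\nu_k\rangle=\langle\nabla U(x_k)-\nabla U(x_{k+1}),\nu_k\rangle=O(t_k\omega(t_k)).$$

Expanding $U$ about $x_k$, we obtain

$$U(x_{k+1})\le U(x_k)-s_k(f(x_k)-f(a))+\tau_k,\tag{17}$$

where

$$\tau_k=I_k\big(-s_k\langle\nabla U(x_k),\zeta_k\rangle+C|e_k|+Ct_k\omega(t_k)\big).$$

The series $\sum\tau_k$ converges almost surely.

Let $\mathcal O=\{x\in B(a,r):U(x)<r^2/2\}$, an open neighbourhood of $a$. Suppose the sequence visits $\mathcal O$ infinitely often. Choose a visit $x_j$ so late that the preceding estimates apply and all sums $\sum_{k=j}^{j'}\tau_k$ are less than $r^2/2$. By induction using (17), $|x_k-a|^2\le U(x_k)<r^2$ for all $k\ge j$. Summing (17) then shows that $\sum_{k\ge j}s_k(f(x_k)-f(a))<\infty$.

For each $m$, countably many of the sets $\mathcal O$ cover the set of local minimizers. Discard the countably many null events involved. If a local minimizer $\bar x$ is a cluster point, then for every $m$ the sequence eventually stays in a ball of radius at most $1/m$. It therefore converges, necessarily to $\bar x$. Finally, for a set $\mathcal O$ containing $\bar x$, we have $0\le f(x_k)-f(\bar x)\le f(x_k)-f(a)$ for all large $k$. This gives the summability. □

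### 4.2. *Gradient Projection and Newton-like Methods*

We next consider steps that do not vanish, which is the setting for identification in [1]. Let $f=g+h$, with $g$ smooth. Starting from a point of $\operatorname{dom}h$, consider

$$x_{k+1}\in\operatorname*{argmin}_y\Big\{h(y)+\langle\nabla g(x_k)+e_k,\,y-x_k\rangle+\tfrac12\langle H(x_k)(y-x_k),\,y-x_k\rangle\Big\}.\tag{18}$$

When $h=\delta_S$ and $H=I/s$, this is gradient projection with step size $s$ and gradient errors $e_k$. The choice $H=\nabla^2g+\mu I$ gives a regularized Newton method.

Convergence of such schemes on tame problems is proved in [6,7] under a sufficient decrease condition, which summable errors need not preserve. For convex primal-dual problems, identification is now well understood even without nondegeneracy [26]. Theorem 6 treats nonconvex problems with arbitrary summable errors. Its condition (19) holds for gradient projection when $s<1/L$, with $L$ a bound for $\nabla^2g$, and for the regularized Newton method when $\mu$ is large enough.

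**Theorem 6** *Let $g$ and the symmetric matrix function $H$ be analytic, and let $h$ be lower semicontinuous and tame. Suppose that $\sum|e_k|<\infty$ and that the iterates (18) lie in a compact convex set $K$. Suppose also that, for some $\alpha>0$,*

$$H(x)-\nabla^2g(y)\succeq\alpha I\quad\text{for all }x,y\in K.\tag{19}$$

*If a cluster point $\bar x$ is a local minimizer of $f$, then*

$$x_k\to\bar x,\qquad\sum_k|f(x_k)-f(\bar x)|<\infty,\qquad\operatorname{dist}(0,\partial f(x_k))\to0.$$

*If in addition $f$ is prox-regular at $\bar x$ and partly smooth there relative to a manifold $\mathcal M$, with $0\in\operatorname{rint}\partial f(\bar x)$, then $x_k\in\mathcal M$ for all large $k$.*

**Proof:** Put $\Delta_k=x_{k+1}-x_k$, $F_k=f(x_k)-f(\bar x)$ and $Q=H-\nabla^2g$. Compare $x_{k+1}$ with $y=x_k$ in (18). Taylor's theorem and (19) give

$$F_{k+1}\le F_k-\tfrac\alpha2|\Delta_k|^2+|e_k||\Delta_k|\le F_k-\tfrac\alpha4|\Delta_k|^2+\tfrac1\alpha|e_k|^2.\tag{20}$$

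Since $f$ is bounded below on $K$, the values $F_k$ converge and $\Delta_k\to0$. Along a subsequence tending to $\bar x$, comparison with $y=\bar x$ shows that $\limsup h(x_{k+1})\le h(\bar x)$. Lower semicontinuity then gives $F_k\to0$.

The optimality condition for (18) shows that $\partial f(x_{k+1})$ contains

$$\begin{aligned}v_{k+1}&=\nabla g(x_{k+1})-\nabla g(x_k)-H(x_k)\Delta_k-e_k\\&=-Q(x_{k+1})\Delta_k+O(|\Delta_k|^2+|e_k|).\end{aligned}\tag{21}$$

In particular $v_k\to0$.

Apply Theorem 4 with this $Q$. Choose $r$ so that, on $B(\bar x,2r)$, property (15) holds and $f\ge f(\bar x)$. Suppose $k$ is large and $x_k\in B(\bar x,r)$. Then $x_{k+1}\in B(\bar x,2r)$, so $F_k$ and $F_{k+1}$ are nonnegative. By (15) and (21),

$$\begin{aligned}U(x_{k+1})-U(x_k)&=\langle Y(x_{k+1}),Q(x_{k+1})\Delta_k\rangle+O(|\Delta_k|\,\omega(|\Delta_k|))\\&\le-F_{k+1}+C\big(|e_k|+|\Delta_k|^{3/2}\big).\end{aligned}\tag{22}$$

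To control the last term, put

$$\delta_k=\sqrt{F_k}+|e_k|/\sqrt\alpha-\sqrt{F_{k+1}}.$$

By (20), $F_{k+1}+\frac\alpha4|\Delta_k|^2\le(\sqrt{F_{k+1}}+\delta_k)^2$. Hence $0\le\delta_k\le1$ for large $k$, and $|\Delta_k|^2\lesssim\delta_k^2+\delta_k\sqrt{F_{k+1}}$. Young's inequality now yields

$$|\Delta_k|^{3/2}\lesssim\delta_k^{3/2}+\delta_k^{3/4}F_{k+1}^{3/8}\lesssim\delta_k+F_{k+1}^{3/2}.$$

Substitute this into (22), and recall that $F_k\to0$. For suitable constants $C_1,C_2>0$, the quantity $\Lambda_k=U(x_k)+C_1\sqrt{F_k}$ satisfies

$$\Lambda_{k+1}\le\Lambda_k-\tfrac12F_{k+1}+C_2|e_k|.\tag{23}$$

Along the subsequence tending to $\bar x$, the number $\lambda_j=\Lambda_j+C_2\sum_{k\ge j}|e_k|$ tends to zero. Take such an index $j$, large and with $\lambda_j<r^2$. Induction using (23) gives $|x_k-\bar x|^2\le\Lambda_k\le\lambda_j$ for all $k\ge j$. Thus $x_k\to\bar x$, and summing (23) shows that $\sum|F_k|<\infty$.

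For the final claim we use [1, Thm 1]. Under the stated assumptions on $f$ and $\mathcal M$, any sequence with $x_k\to\bar x$, $f(x_k)\to f(\bar x)$ and $\operatorname{dist}(0,\partial f(x_k))\to0$ eventually lies in $\mathcal M$. □

The hypothesis on the cluster point holds automatically if $\liminf f(x_k)=\inf f$.

### 4.3. *Proximal Point Methods*

For $R>0$ let $P_R(z)=\operatorname{argmin}_y\{f(y)+\frac R2|y-z|^2\}$. Rockafellar [2] proved that, for convex $f$ with a minimizer, a sequence converges if it satisfies

$$\operatorname{dist}(z_{k+1},P_R(z_k))\le\varepsilon_k,\qquad\sum_k\varepsilon_k<\infty.\tag{24}$$

The same criterion suffices at local minimizers of tame functions, with no restriction on $R$.

**Theorem 7** *Let $f$ be proper, lower semicontinuous and tame. Suppose a bounded sequence $\{z_k\}$ satisfies (24) and has a local minimizer $\bar x$ as a cluster point. Then $z_k\to\bar x$. If in addition $f$ is prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, with $0\in\operatorname{rint}\partial f(\bar x)$, then for all large $k$ the set $P_R(z_k)\cap\mathcal M$ contains a point within $\varepsilon_k$ of $z_{k+1}$.*

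**Proof:** Let $x_{k+1}$ be a point of $P_R(z_k)$ nearest to $z_{k+1}$. For $k\ge1$ these points satisfy (18) with $g=0$, $h=f$, $H=RI$ and $e_k=R(x_k-z_k)$. Now apply Theorem 6. □

## 5. Necessity of Minimality

The leading term in Theorem 4 (ii) has the sign of $F$. Below the level $f(\bar x)$, descent therefore increases $U$. Our first example shows that summable errors can exploit this, so that convergence and identification both fail.

**Example 5.1 (Nonconvergence at Saddle Points)** Consider the polynomial

$$p(x,y,z)=x^{12}(1+xz)-(2+xz)(3x^4y^2-2y^3).$$

Its gradient on two tangent surfaces is

$$\nabla p=\big(x^{11}(12+13xz),\,0,\,x^{13}\big)\ \text{ on }y=0,\qquad\nabla p=(-12x^{11},\,0,\,0)\ \text{ on }y=x^4.$$

Fix a step size $s\in(0,\frac1{10}]$, and put $r_j=j^{-1/3}$ for $j\ge j_0$, where $j_0$ is large. We construct an inexact gradient sequence in cycles, with $z=0$ initially. Cycle $j$ has a sign $\sigma_j=\pm1$ and begins at $x=\sigma_jr_j^4$, $y=x^4$.

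1. Take gradient steps, resetting $y$ to $x^4$ after each one, until $|x|\ge r_j$. At the last of these steps, reset $y$ to $0$ instead. During this phase $z$ is constant, and $|x|$ increases but stays below $2r_j$.
2. Take exact gradient steps on $y=0$ until $|x|\le r_j^4$. At the last of these steps, reset $x$ and $y$ to their initial values for the next cycle.

As long as $|z|\le2$, we have $11\le12+13xz\le13$. Hence in the second phase $x$ keeps its sign and $|x|$ decreases. Both phases are finite. The resets in cycle $j$ have total size $O(r_j^4)$, and $\sum r_j^4<\infty$, so the errors are summable.

Each step of the second phase moves $z$ in the direction $-\sigma_j$ by

$$s|x|^{13}=\frac{x^2|\Delta x|}{12+13xz}.$$

The sum of $x^2|\Delta x|$ over the phase lies between $(r_j^3-r_j^{12})/3$ and $8r_j^3$. Thus cycle $j$ moves $z$ by an amount comparable to $r_j^3=1/j$. Since $\sum1/j=\infty$, we may choose the signs so that $z$ rises until $z\ge1$, then falls until $z\le-1$, and so on forever. The sequence is bounded, and its cluster points fill the segment $\{(0,0)\}\times[-1,1]$. These are critical points of $p$, but not local minimizers.

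The same sequence serves for the proximal point method. Cycle $j$ has length $O(r_j)$, and $\nabla^2p=O(r_j^4)$ on its convex hull. Evaluating the gradient at the end of each step, rather than at the start, thus changes the errors by $O(r_j^5)$ per cycle. Let $K$ be a box containing the iterates in its interior, thin enough that $|\nabla^2p|<1/s$ on $K$. Then (24) holds for $f=p+\delta_K$ and $R=1/s$.

Finally, apply gradient projection to $p(x,y,z)+tz^2$ over the half-space $t\ge0$. In each cycle $j$ during which $z$ passes through zero, set $t=r_j^4$ at one iterate other than the first. Set $t=0$ at all other iterates. Since $z=O(r_j^3)$ throughout such a cycle, this adds errors of size $O(r_j^4)$. The cluster point $(0,0,1,0)$ is a nondegenerate critical point with active manifold $\{t=0\}$, yet the iterates leave this manifold infinitely often. □

Our second example shows that Theorem 6 cannot be proved by a finite length argument.

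**Example 5.2 (Infinite Length at a Minimizer)** Consider the sum of squares

$$q(x,y,z)=(z-x^2)^2(x^9-3x^3y^2+2y^3)^2+(z+x^2)^2(3x^3y^2-2y^3)^2.$$

It equals $x^{18}(z-x^2)^2$ on $y=0$ and $x^{18}(z+x^2)^2$ on $y=x^3$. On both surfaces $\partial q/\partial y=0$.

Fix a step size, put $r_j=j^{-1/2}$ for large $j$, and start with $z=0$. During cycle $j$, use the errors to hold $x=r_j$. Take gradient steps in $z$ with $y=0$ until $z\ge r_j^2/2$, and then with $y=r_j^3$ until $z\le-r_j^2/2$.

Throughout the cycle $z=O(r_j^2)$, so $|\partial q/\partial x|\lesssim r_j|\partial q/\partial z|$. Holding $x$ fixed therefore costs $O(r_j^3)$, as do the changes in $y$. The changes in $x$ between cycles telescope. Thus the errors are summable, and the iterates converge to the global minimizer $0$. However, $z$ travels at least $r_j^2=1/j$ in cycle $j$, so the sequence has infinite length. □

## 6. Concluding Remarks

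We have shown that every local minimizer of a lower semicontinuous tame function has a Lyapunov function that obeys the basic inequality of convex minimization. This yields convergence under summable errors for the algorithms of Section 4 whenever a local minimizer is a cluster point. For the methods with nonvanishing steps, it also yields identification under the remaining assumptions of [1]. At other critical points, both conclusions can fail.

Two questions remain open. We do not know whether the logarithm can be removed from the step size condition in Theorem 5. We also do not know whether a Lyapunov function satisfying (1) exists in arbitrary o-minimal structures, where the preparation theorem used here is not available.
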